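# CONVEX FUNCTIONS, THE EPI-DISTANCE, AND THE UNIT BALL OF $\ell_\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma(X)$ be the space of proper, lower semicontinuous, convex functions on a separable infinite-dimensional Banach space $X$, metrized by the epi-distance. We show that its completion is bi-Hölder equivalent to the unit ball $B$ of $\ell_\infty$, with an exponent and constants independent of $X$. It follows that $\Gamma(X)$ is homeomorphic to $\ell_\infty$. When $X$ is a Hilbert space $H$, such coordinates can be chosen to make duality linear. The Young-Fenchel transform on the functions with minimum $0$ at the origin, and the polar operator on the closed convex sets containing the origin, are both bi-Hölder conjugate to the antipodal map of $B$. On all of $\Gamma(H)$ the transform becomes the antipodal map of $H\times\mathbf R\times B$, in coordinates that are bi-Hölder on bounded parts of that product, and here the product cannot be replaced by $\ell_\infty$.

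## 1. Introduction

Let $X$ be a real Banach space, and let $\Gamma(X)$ be the set of proper lower semicontinuous convex functions on $X$. The Young-Fenchel transform, given by
$$f^*(y)=\sup_{x\in X}\ \langle x,y\rangle-f(x),$$
carries $\Gamma(X)$ onto the set $\Gamma^*(X^*)$ of proper weak*-lower semicontinuous convex functions on $X^*$. For reflexive $X$, Mosco [12] found a convergence that the transform preserves. Beer [5] dispensed with reflexivity: the transform is always a homeomorphism for the epi-distance topology of Attouch and Wets [2]. Much of the appeal of this topology is that it measures rates of convergence. We metrize it by declaring two functions to be within $\varepsilon$ when their epigraphs are within $\varepsilon$ on the ball of radius $1/\varepsilon$.

Beer's theorem leaves two questions. What is the metric space $\Gamma(X)$, and how does it depend on $X$? And when $X$ is a Hilbert space, so that the transform is an involution, which involution is it?

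Earlier work on such questions concerns convex sets and is topological. Nadler, Quinn and Stavrakas [13] identified hyperspaces of compact convex sets by means of Keller's theorem [10]. Banakh, Hetman and Sakai [4] identified the components of the space of closed convex subsets of a Banach space under the Hausdorff metric. There Minkowski addition makes each component a convex set. That addition is not continuous for the Attouch-Wets topology, for which Sakai and Yaguchi [15] showed that the hyperspace is an absolute retract. In $\mathbf R^n$, $n\ge2$, Higueras-Montaño and Jonard-Pérez [8] proved that the polar operator on the closed convex sets containing the origin is topologically conjugate to the antipodal map of the Hilbert cube. None of these results supplies a modulus of continuity.

We answer both questions for separable infinite-dimensional spaces, with power-type moduli. The completion of $\Gamma(X)$ is bi-Hölder equivalent to the unit ball $B$ of $\ell_\infty$, with an absolute exponent (Theorem 3.6). So, up to a fixed power in the distance, this completion is the same for $\ell_2$, $L_1$ and $C[0,1]$. In Hilbert space we obtain coordinates in which conjugation is multiplication by $-1$, bi-Hölder on each of a natural exhausting family of classes (Theorem 3.8). The polar operator is linearized in the same way (Theorem 3.9). We make no attempt to optimize the exponents, and we do not know whether bi-Lipschitz coordinates exist.

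These results come from a criterion for Hölder equivalence that uses no compactness (Theorem 3.4). Its proof is a quantitative descendant of Keller's radial maps and of Brown's approximation of inverse limits [6]. Its condition (W) plays the part of the general position hypotheses of Toruńczyk [17].

## 2. Preliminaries

We write $U$ for the closed unit ball of the space at hand, and $q=\frac12\|\cdot\|^2$. Finite products carry the maximum metric, and the distance between two maps is the uniform one. A bijection is *$\Lambda$-bi-Lipschitz* if it and its inverse are $\Lambda$-Lipschitz. It is *bi-Hölder* if both satisfy an estimate $d(Fx,Fy)\le c\,d(x,y)^\gamma$ with $\gamma>0$.

Let $E=\ell_\infty$, ordered coordinatewise, with closed unit ball $B$. By rearranging coordinates we identify $E$ with $E^n$, with $\ell_\infty(E)$, and with $\ell_\infty(D)$ for any countably infinite $D$. By the Hahn-Banach theorem, a bounded operator from a subspace of $E$ into $E$ extends to $E$ with the same norm. For $M\subset E$ put $M^\sigma=\{x:d(x,M)\le\sigma\}$. Let $Q$ be the set of sequences $(b_j)_{j\ge1}$ in $B$, with the complete metric $\sup_j2^{-j}\|b_j-b_j'\|$.

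For closed, possibly empty, subsets $A,A'$ of a Banach space, let $\delta(A,A')$ be the infimum of those $\varepsilon\in(0,1)$ for which
$$A\cap\varepsilon^{-1}U\subset A'+\varepsilon U\quad\text{and}\quad A'\cap\varepsilon^{-1}U\subset A+\varepsilon U,$$
with $\delta=1$ if there are none. This is a metric, since $(\varepsilon+\varepsilon')^{-1}+\varepsilon\le1/\varepsilon'$ when $\varepsilon+\varepsilon'\le1$. The *epi-distance* is $\delta(f,g)=\delta(\operatorname{epi}f,\operatorname{epi}g)$. On $\Gamma(X)$ it induces the topology of [5]. Let $\overline\Gamma(X)$ be the set of all $f:X\to[-\infty,\infty]$ with closed convex epigraph.

**Lemma 2.1.** *For a Banach space $X$, the space $\overline\Gamma(X)$ is complete and $\Gamma(X)$ is open in it.*

*Proof.* Let $A_n$ be epigraphs with $\delta(A_n,A_{n+1})<2^{-n}$. The limits of convergent sequences with $a_n\in A_n$ for large $n$ form a closed convex epigraph $A$. A point of $A_n$ of norm at most $2^{n-1}$ starts such a sequence with $i$th step at most $2^{-i}$, so it is within $2^{1-n}$ of $A$. Since also $\delta(A_n,A_i)<2^{1-n}$ for $i>n$, we get $\delta(A_n,A)\to0$.

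If $f(x_0)$ is finite, then $(x_0,f(x_0)-1)$ is at positive distance from $\operatorname{epi}f$. So for $g$ near $f$ there is $(x,\alpha)\in\operatorname{epi}g$ with $(x,\alpha-1)\notin\operatorname{epi}g$. A lower semicontinuous convex function with a finite value is proper. □

Density of $\Gamma(X)$ in $\overline\Gamma(X)$ will appear in the proof of Theorem 3.6.

Now let $H$ be a separable infinite-dimensional Hilbert space. For $f\in\Gamma(H)$ let $e_f(x)=\min_z f(z)+q(x-z)$, and let $\operatorname{prox}_f x$ be the minimizer. We use the following facts due to Moreau [11]. The maps $\operatorname{prox}_f$ and $\nabla e_f=I-\operatorname{prox}_f$ are nonexpansive, $e_f+e_{f^*}=q$, and $f\mapsto e_f$ is a bijection onto the continuous functions $e$ for which $e$ and $q-e$ are convex. Its inverse is
$$f(z)=\sup_x\ e_f(x)-q(x-z).\tag{1}$$
Thus $f\mapsto u_f=2e_f-q$ is a bijection of $\Gamma(H)$ onto the set $K$ of functions with $1$-Lipschitz gradient, and
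$$u_{f^*}=-u_f.$$
Fix a countable dense set $D\subset H$ that contains a dense subset of the unit sphere. We regard $K$ as a subset of $E$ by means of the norm $\|u\|=\sup_{x\in D}|u(x)|/(1+\|x\|)^3$. For $\rho\ge0$ put
$$\Gamma_\rho(H)=\{f\in\Gamma(H):\|\operatorname{prox}_f0\|\le\rho,\ |e_f(0)|\le\rho\}.$$
These classes exhaust $\Gamma(H)$ and are invariant under conjugation. The class $\Gamma_0(H)$ consists of the $f$ with $f\ge0=f(0)$. It corresponds to the closed convex symmetric set $K_0=\{u\in K:|u|\le q\}$.

The use of $e_f$ to measure distances is due to Attouch and Wets [1], and estimates like the following are in [2].

**Lemma 2.2.** *The map $f\mapsto u_f$ is a homeomorphism of $\Gamma(H)$ onto $K$. It is bi-Hölder on each $\Gamma_\rho(H)$, with exponents independent of $\rho$.*

*Proof.* Let $f,g\in\Gamma_\rho(H)$ and $R\ge1$. Constants $c$ depend only on $\rho$. Both metrics are bounded on this class, so only small distances matter.

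If $\|x\|\le R$ and $p=\operatorname{prox}_fx$, then $\|p\|\le cR$ and $|f(p)|\le cR^2$. If $\delta(f,g)<\varepsilon\le1/(cR^2)$, some point of $\operatorname{epi}g$ is within $\varepsilon$ of $(p,f(p))$. Hence $e_g(x)\le e_f(x)+cR\varepsilon$, and symmetrically. Points with $\|x\|>R$ contribute at most $c/R$ to $\|u_f-u_g\|$. Taking $R$ of order $\varepsilon^{-1/2}$ gives $\|u_f-u_g\|\le c\varepsilon^{1/2}$.

Conversely, suppose $\|u_f-u_g\|\le R^{-12}$, and let $(z,\alpha)\in\operatorname{epi}f\cap RU$. Let $z_1$ minimize $f+R^3q(\cdot-z)$. Then $f(z_1)\le\alpha$, and $\|z_1-z\|\le c/R$ because $f\ge-c(1+\|\cdot\|)$. Also $z_1=\operatorname{prox}_fx$ for $x=z_1+R^3(z-z_1)$, and $\|x\|\le cR^2$. On $x+U$ the function $e_f-e_g$ is bounded by $cR^{-6}$ and has $2$-Lipschitz gradient. So $z_2=\operatorname{prox}_gx$ satisfies $\|z_2-z_1\|\le cR^{-3}$, and
$$g(z_2)=e_g(x)-q(x-z_2)\le f(z_1)+c/R\le\alpha+c/R.$$
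By symmetry, $\delta(f,g)\le c/R$.

Finally, a sequence convergent in either sense lies in some $\Gamma_\rho(H)$. For norm convergence this follows from the Lipschitz bound on the gradients. If $\delta(f_n,f)\to0$, then $\delta(f_n^*,f^*)\to0$ by Beer's theorem. So the epigraphs of all $f_n$ and $f_n^*$ meet a fixed ball, which bounds $e_{f_n}(0)$ and $\operatorname{prox}_{f_n}0$. □

## 3. Results

We shall approximate a space by convex subsets of $E$, thicken these to convex bodies, and join the bodies by bi-Lipschitz maps whose constants grow only polynomially. All of those maps come from the first lemma.

**Lemma 3.1.** *Let $A$ be a metric space and $\Lambda\ge2$. Let $c:A\to E$ and a family of functions $\varphi_i:A\times E\to\mathbf R$ be $\Lambda$-Lipschitz, and let $Z$ be the set where all $\varphi_i\le0$. Suppose that $Z$ contains the graph of $c$, and that for $(a,x)\in Z$ we have $\|x-c(a)\|\le\Lambda$ and*
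$$\varphi_i\big(a,(1-t)x+tc(a)\big)\le-t/\Lambda\qquad(0\le t\le1).\tag{2}$$
*Then there is a bijection $(a,b)\mapsto(a,\beta(a,b))$ of $A\times B$ onto $Z$ whose bi-Lipschitz constant is at most an absolute power of $\Lambda$. If $A$ is a symmetric subset of $E$, $Z$ is symmetric and $c$ is odd, then $\beta$ is odd.*

*Proof.* For a unit vector $v$ let $\varrho(a,v)$ be the largest $s$ with $(a,c(a)+sv)\in Z$. By (2), each section of $Z$ is star-shaped about $c(a)$, and $\Lambda^{-2}\le\varrho\le\Lambda$. Let $(a',v')$ be at distance $\Delta$ from $(a,v)$, and put $t=2\Lambda^3\Delta$. If $t\le1$, then (2) and the Lipschitz bounds give
$$\big(a',c(a')+(1-t)\varrho(a,v)v'\big)\in Z.$$
Hence $\varrho(a',v')\ge\varrho(a,v)-2\Lambda^4\Delta$, which is trivial if $t>1$. So $\varrho$ is $2\Lambda^4$-Lipschitz.

Put $\beta(a,b)=c(a)+\varrho(a,b/\|b\|)\,b$ and $\beta(a,0)=c(a)$. The inverse is $b=z/\varrho(a,z/\|z\|)$, where $z=x-c(a)$. Both Lipschitz estimates follow from $\big\|z/\|z\|-z'/\|z'\|\big\|\le2\|z-z'\|/\|z\|$. □

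We call $c$ the *center*. Condition (2) holds whenever $\varphi_i(a,\cdot)$ is convex and $\varphi_i(a,c(a))\le-1/\Lambda$. In that case we speak of a convex constraint with *margin* $1/\Lambda$.

For $N,N'\subset E$, call $Z\subset N\times N'$ a *$\Lambda$-correspondence* if Lemma 3.1 applies to it both over $N$ and over $N'$, possibly with different describing functions. Then $N\times B$ and $N'\times B$ are both equivalent to $Z$. Since $Q$ is $2$-bi-Lipschitz equivalent to $B\times Q$, we obtain an *induced bijection* $N\times Q\to N'\times Q$. Its bi-Lipschitz constant is at most an absolute power of $\Lambda$, and whenever it sends $(n,b)$ to $(n',b')$ we have $(n,n')\in Z$.

A *monotone retraction* will mean a nonexpansive order-preserving retraction defined on all of $E$. The next lemma turns certain of these into correspondences, although their fibers need not be convex.

**Lemma 3.2.** *Let $M'\subset M$ be closed convex subsets of $E$, with monotone retractions $r'$ and $r$ onto them. Suppose that $r'\le\mathrm{id}$ on $M$, or that $r'\ge\mathrm{id}$ on $M$. Let $\Delta\ge\operatorname{diam}M+2$, $0<\eta\le1$ and $0<\sigma\le\eta^2/(256\Delta)$. Then there is a $\sigma^{-1}$-correspondence $Z\subset M^\sigma\times M'^\sigma$ with $\|y-r'(x)\|\le\eta$ for all $(x,y)\in Z$.*

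*Proof.* Reflection in the origin reduces the second case to the first. Put $\tau=\eta/(4\Delta)$, so that $\sigma\le\tau\eta/64$. Define $Z$ by
$$d(x,M)\le\sigma,\qquad d(y,M')\le\sigma,\qquad y\le x+3\sigma,\qquad r'(x)-y+\tau\|x-y\|\le\eta,$$
the last two conditions being coordinatewise. Each retraction moves the points of the corresponding $\sigma$-neighborhood by at most $2\sigma$. For $(x,y)\in Z$ we therefore have
$$r'(x)-\eta\le y\le r'(y)+2\sigma\le r'(x)+5\sigma,$$
which is the required estimate.

Over $x$ all the constraints are convex. The center $c=r'(r(x))$ lies in $M'$ and satisfies $c\le r(x)\le x+2\sigma$ and $r'(x)-c+\tau\|x-c\|\le2\sigma+\tau\Delta\le\eta/2$. So every constraint has margin $\sigma$.

Over $y$ take the center $c=r'(y)\in M$. The first and third constraints are convex with margin $\sigma$. For the fourth, write $\varphi(x)=r'(x)-y+\tau\|x-y\|-\eta$ and $x_t=(1-t)x+tc$. If $\|x-y\|\le\eta/8$, then $\|x_t-y\|\le\eta/8$ and $\|r'(x_t)-y\|\le\eta/4$, so $\varphi(x_t)\le-\eta/2$. In particular $(c,y)\in Z$. If $(x,y)\in Z$ and $\|x-y\|>\eta/8$, then $c\le x+5\sigma$, and so $r'(x_t)\le r'(x)+5\sigma t$. Since $\|x_t-y\|\le(1-t)\|x-y\|+2\sigma t$,
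$$\varphi(x_t)\le\varphi(x)+t(7\sigma-\tau\eta/8)\le-\sigma t.$$
This is (2). □

Let $Y$ be a complete metric space and $C$ a positive integer. A *resolution of $Y$ of order $C$* consists of nonempty closed convex sets $M_k\subset k^CB$ and $k^C$-Lipschitz maps $T_k:Y\to M_k$ and $J_k:M_k\to Y$, for $k=2,3,\dots$. We require $d(J_kT_k,\mathrm{id})\le1/k$, and the following for all $0<\varepsilon\le1/k$ and $l\ge k$.

**(R)** There is an $\varepsilon^{-C}$-Lipschitz map $r:E\to M_k$ with $\|r(m)-m\|\le\varepsilon$ on $M_k$.

**(W)** There are $\varepsilon^{-C}$-Lipschitz maps $s:M_k\times B\to M_k$ and $L:E\to E$, with $L$ affine, such that
$$\|s(m,b)-m\|\le\varepsilon\quad\text{and}\quad\|Ls(m,b)-b\|\le\varepsilon.$$

**(O)** Either $M_l=M_k$ and $T_kJ_l=\mathrm{id}$, or there are a closed convex set $M'$ with $M_k\subset M'\subset M_l$ and monotone retractions $r_k,r',r_l$ onto these three sets such that $r'\ge\mathrm{id}$ on $M_l$, $r_k\le\mathrm{id}$ on $M'$, and $T_kJ_l=r_kr'$ on $M_l$.

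Condition (W) says that any point of $B$ can be written into $m$ by a small perturbation, and read back affinely. The map in (R) satisfies
$$\|r(x)-x\|\le2\varepsilon\quad\text{on }M_k^\sigma,\quad\text{provided }\sigma\le\varepsilon^{C+1}/2.\tag{3}$$
Call the resolution *symmetric* if $Y$ is a symmetric subset of $E$, all $M_k=Y$, all $T_k$ and $J_k$ are the identity, and $r$, $s$, $L$ are odd. Oddness of $r$ can always be arranged by passing to $\frac12(r(x)-r(-x))$.

Given a resolution, put $P=(C+1)^2+12$, $\sigma_k=k^{-P}$, $N_k=M_k^{\sigma_k}$ and $A_k=N_k\times Q$. For each $n\in N_k$ choose any $\pi_k(n)\in M_k$ within $2\sigma_k$ of $n$, and define $p_k:A_k\to Y$ by $p_k(n,b)=J_k\pi_k(n)$. Then
$$d(p_ka,p_ka')\le k^Cd(a,a')+1/k.\tag{4}$$
The point of the next lemma is that $\Psi$ is chosen before $l$.

**Lemma 3.3.** *There is an integer $C_1\ge C$, depending only on $C$, with the following property. For all integers $\nu\ge k\ge2$ there is a $\nu^{C_1}$-Lipschitz map $\Psi:Y\to A_k$ such that*

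(i) *$d(p_k\Psi,\mathrm{id})\le6/k$;*

(ii) *for each integer $l\ge\nu^{C_1}$ there is an $l^{C_1}$-bi-Lipschitz bijection $h:A_l\to A_k$ with $d(h,\Psi p_l)\le1/\nu$.*

*For a symmetric resolution, $\Psi$ and $h$ are odd.*

*Proof.* Write $M=M_k$, $\sigma=\sigma_k$ and $\varepsilon=k^{-C-1}$. Apply Lemma 3.1 over $M^{\sigma/2}$ to
$$Z_0=\{(x,y)\in M^{\sigma/2}\times N_k:\|x-y\|\le3\varepsilon\},$$
with center $c(x)=x$. The constraints are convex with margin $\sigma/2$. We obtain a $k^{C_2}$-Lipschitz map $\beta:M^{\sigma/2}\times B\to N_k$, where $C_2$ depends only on $C$.

Put $\eta=\nu^{-C_2-4}$, and take $r$, $s$, $L$ from (R) and (W) with accuracy $\eta$. On the $1$-neighborhood of $M$, the norm of $Lx$ is bounded by a number $\Lambda_0\ge1$ that is a fixed power of $1/\eta$. Let $\psi:\mathbf R\to\mathbf R$ be the odd continuous function that is the identity on $[0,1-\eta]$ and has slope $\eta/(2\Lambda_0)$ beyond. Put $\chi(x)=(\psi((Lx)_i))_i$. Then $\chi$ is $\eta^{-C}$-Lipschitz and maps that neighborhood into $(1-\eta/2)B$.

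Let $j$ be least with $2^j\ge\nu$. Identify $B$ with $B^{j+1}$, and write $\chi=(\chi_0,\dots,\chi_j)$ accordingly. Define
$$\Psi(y)=\big(\beta(m,\chi_0(m));\ \chi_1(m),\dots,\chi_j(m),0,0,\dots\big),\qquad m=T_ky.$$
Its Lipschitz constant is at most a fixed power of $\nu$. The image of its first component under $\pi_k$ is within $5\varepsilon$ of $m$, which gives (i).

Now let $l\ge\eta^{-C-2}$ and $N'=M^{\sigma_l}$. Then $\sigma_l\le\sigma/2$ and $\sigma_l\le\eta^{C+1}/2$. We build $h$ in three steps, each with bi-Lipschitz constant at most a power of $l$ depending only on $C$. We follow a point $a\in A_l$, and put $m=T_kp_l(a)$.

*Step 1.* In the second alternative of (O), apply Lemma 3.2 to the pairs $M'\subset M_l$ and $M\subset M'$, with accuracy $1/l$, with $\Delta=l^{C+2}$, and with thickness $\sigma_l$. The two induced bijections compose to a map $A_l\to N'\times Q$. In the first alternative use the identity. In both cases the first component $x$ of the image of $a$ satisfies $\|x-m\|\le3/l$.

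*Step 2.* Consider
$$Z_1=\{(x;x',b)\in N'\times(N'\times B):\|x-x'\|\le4\eta,\ \|\chi(x)-b\|\le3\eta\}.$$
Over $x$ the constraints are convex, and by (3) they have margin $\sigma_l$ at the center $(r(x),\chi(x))$. Over $(x',b)$ rewrite the last constraint as
$$\psi^{-1}(b_i-3\eta)\le(Lx)_i\le\psi^{-1}(b_i+3\eta)\quad\text{for all }i,$$
which is affine in $x$. The center $c=s(r(x'),b)\in M$ satisfies $\|c-x'\|\le3\eta$ and $\|\chi(c)-b\|\le2\eta$. Since $\psi^{-1}$ has slope at least $1$, the margin is again $\sigma_l$. So $Z_1$ is a correspondence, and it induces a bijection
$$N'\times Q\to N'\times B^{j+1}\times Q.$$
The components $x'$ and $b=(b^0,\dots,b^j)$ of our point now satisfy $\|x'-m\|\le6\eta$ and $\|b-\chi(m)\|\le6\eta$.

*Step 3.* The map $(x',b^0)\mapsto(x',\beta(x',b^0))$ carries $N'\times B$ onto $Z_0\cap(N'\times N_k)$. Lemma 3.1 also applies to this set over $N_k$. Indeed, the constraints are convex, and by (3) they have margin $\sigma_l$ at the center given by (R) with accuracy $\varepsilon$. We obtain a bijection $N'\times B\to N_k\times B$ of the form
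$$(x',b^0)\mapsto(\beta(x',b^0),\tilde b).$$
Apply it, and arrange the remaining entries into an element of $Q$: first $b^1,\dots,b^j$, then $\tilde b$, then the old $Q$-component. This rearrangement is $2^{j+1}$-bi-Lipschitz.

Let $h$ be the composite. The $N_k$-components of $h(a)$ and $\Psi(p_la)$, and their first $j$ entries in $Q$, differ by at most $6\eta k^{C_2}\le1/\nu$. The later entries contribute at most $2^{-j}\le1/\nu$. This proves (ii). In the symmetric case all the relations used are symmetric and all the centers are odd. □

**Theorem 3.4.** *A complete metric space with a resolution of order $C$ is bi-Hölder equivalent to $Q$, with exponent and constants depending only on $C$. For a symmetric resolution the equivalence can be taken odd.*

*Proof.* Put $\mu=(2C_1+1)(C_1+1)$, $k_1=2$, $\nu_j=k_j^{2C_1+1}$ and $k_{j+1}=\nu_j^{C_1+1}=k_j^\mu$. Let $\Psi_j$ and $h_j$ be given by Lemma 3.3 for $(k,\nu,l)=(k_j,\nu_j,k_{j+1})$. The map $F_j=h_1\cdots h_{j-1}:A_{k_j}\to A_2$ is $k_j^{2C_1}$-bi-Lipschitz. Set
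$$\Phi_j=F_j\Psi_j:Y\to A_2,\qquad G_j=p_{k_j}F_j^{-1}:A_2\to Y.$$
Then $\Phi_j$ is $(k_{j+1}/k_j)$-Lipschitz, and (ii) gives
$$d(F_{j+1},\Phi_jp_{k_{j+1}})\le1/k_j.\tag{5}$$
Composing (5) with $\Psi_{j+1}$ and using (i), we get $d(\Phi_{j+1},\Phi_j)\le7/k_j$. By (4), (i) and (ii), we have $d(p_{k_j}h_j,p_{k_{j+1}})\le8/k_j$, and hence $d(G_j,G_{j+1})\le8/k_j$. So the two sequences converge uniformly to maps $\Phi$ and $G$, with errors at most $16/k_j$.

For every $j$,
$$d(\Phi y,\Phi y')\le33/k_j+k_j^\mu\,d(y,y'),$$
and by (4) the same inequality holds for $G$. For small $t=d(y,y')>0$, choose $j$ with $k_j^{\mu+1}\le1/t<k_j^{\mu(\mu+1)}$. The right side is then at most $34\,t^{1/(\mu(\mu+1))}$. Both diameters are bounded in terms of $C$, so $\Phi$ and $G$ are Hölder.

By (i), $G_j\Phi_j\to\mathrm{id}$, and by (5), $\Phi_jG_{j+1}\to\mathrm{id}$. Thus $G=\Phi^{-1}$. Finally, Lemma 3.1 over a single point shows that $N_2$ is bi-Lipschitz equivalent to $B$, so $A_2$ is bi-Lipschitz equivalent to $Q$. In the symmetric case we use the center $0$ here, and every $\Phi_j$ is odd. □

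The coordinates of $Q$ shrink, while those of $B$ all have the same size. We next show that this makes no difference. The local rule in the proof is a variant of the carrier rule for the box-ball system [16], and its time reversal is modeled on Pitman's transformation [14]. A related absorption phenomenon, the bi-Lipschitz equivalence of $B$ with its sphere, is proved in [18].

**Lemma 3.5.** *There is an odd bi-Hölder bijection of $B$ onto $Q$.*

*Proof.* For $h\ge0$ and real $e,w$, let $e'$ be the point of $[w-h,w+h]$ nearest to $e$, and put $R_h(e,w)=(e',e+e'-w)$. Inspection of the three cases shows that $R_h$ is an involution of $\mathbf R^2$. Since $e'$ is the median of $w-h$, $e$ and $w+h$, two sets of data satisfy
$$|e'-\tilde e'|\le\max\{|e-\tilde e|,\ |w-\tilde w|+|h-\tilde h|\}.\tag{6}$$

For $w\in\ell_\infty$ let $\operatorname{mid}w$ and $\operatorname{rad}w$ be the midpoint and the half-length of $[\liminf w_n,\limsup w_n]$. Given $\varepsilon>0$ and $(e_0,w)\in\mathbf R\times\ell_\infty$, put $h=\operatorname{rad}w+\varepsilon$ and define
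$$(e_n,w_n')=R_h(e_{n-1},w_n)\qquad(n\ge1).$$
For large $n$ the interval $[w_n-h,w_n+h]$ contains $\operatorname{mid}w$. So $e_n$ eventually moves monotonically toward that point, and has a limit $e$. Hence $w_n+w_n'\to2e$ and $\operatorname{rad}w'=\operatorname{rad}w$. As $|e_{n-1}-w_n'|\le h$, the number $x=e-\operatorname{mid}w'$ lies in $[-\varepsilon,\varepsilon]$.

We claim that $(e_0,w)\mapsto(x,w')$ is a bijection onto $[-\varepsilon,\varepsilon]\times\ell_\infty$. The pair $(x,w')$ determines $h$ and $e$. Let $P_n$ be the nearest point map onto $[w_n'-h,w_n'+h]$, and let $d_n=|P_ne-e|$, so that $d_n\to0$. We need exactly one sequence $e_n\to e$ with $e_{n-1}=P_ne_n$. Since $|P_nz-e|\le\max\{|z-e|,d_n\}$, the points $P_{n+1}\cdots P_Ne$ lie within $\sup_{i>n}d_i$ of $e$. As the $P_i$ are nonexpansive, these points form a Cauchy sequence in $N$. Their limits are a solution, and nonexpansiveness gives uniqueness. The sequence $w_n=e_{n-1}+e_n-w_n'$ has $\operatorname{rad}w=\operatorname{rad}w'$, and the claim follows.

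Iterating (6) forward and backward shows that $(\varepsilon,e_0,w)\mapsto(\varepsilon,x,w')$ is bi-Lipschitz with an absolute constant. It therefore extends bijectively to $\varepsilon\ge0$. It is positively homogeneous, and odd for fixed $\varepsilon$.

Split $E$ into copies of $\mathbf R\times\ell_\infty$ indexed by pairs $(j,i)$ of positive integers, and use this map with $\varepsilon=2^{-j}t$ on the copy $(j,i)$. We get a positively homogeneous bi-Lipschitz bijection between the cones
$$\{(t,z):t\ge0,\ z\in E\}\quad\text{and}\quad\{(t,x,w):t\ge0,\ x\in\ell_\infty(E),\ \|x_j\|\le2^{-j}t,\ w\in E\}.$$
The functions $t+\|z\|$ and $t+\|w\|$ are Lipschitz, homogeneous, and comparable to the norms on these cones. So normalization gives a bi-Lipschitz bijection between the sets where they equal $1$. Dropping $t$, we obtain an odd bi-Lipschitz bijection of $B$ onto the closed convex symmetric set
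$$W=\{(x,w):\ \|w\|+\sup_j2^j\|x_j\|\le1\}.$$

It remains to see that $W$ has a symmetric resolution. For (R), truncate the coordinates of $w$ at $\pm1$, and then those of $x_j$ at $\pm2^{-j}(1-\|w\|)$. For (W), put $\lambda=\varepsilon/2$ and let $j$ be least with $2^{-j}\le\varepsilon/2$. Let $s((x,w),b)$ be $(1-\lambda)(x,w)$ with the $j$th entry of its first component replaced by $\lambda2^{-j}b$, and let $L(x,w)=2^jx_j/\lambda$. Now apply Theorem 3.4. □

**Theorem 3.6.** *Let $X$ be a separable infinite-dimensional Banach space. Then $\overline\Gamma(X)$ is the completion of $(\Gamma(X),\delta)$, and it is bi-Hölder equivalent to the unit ball of $\ell_\infty$. The exponent and the constants do not depend on $X$.*

*Proof.* By Lemma 2.1, Theorem 3.4 and Lemma 3.5, it suffices to find a resolution of $\overline\Gamma(X)$ of absolute order in which each $J_k$ takes values in $\Gamma(X)$.

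For $0<R\le S$, let $q_R(x)=R\|x\|-R^2/2$ on $RU$ and $q_R=q$ elsewhere, and let $q^S=\max\{q,S^2/2\}$. These functions are convex. Put
$$M(R,S)=\{g\text{ convex}:q_R\le g\le q^S\}.$$
This set increases with $R$ and with $S$. Its members equal $q$ where $\|x\|\ge S$, so by convexity along lines they are $(S+2)$-Lipschitz on $(S+2)U$. Fix a countable dense set $D\subset X$. We identify $E$ with the functions $\xi$ on $D$ for which $\xi-q$ is bounded, taking $q$ as origin. Then $M(R,S)$ is a closed convex subset of $\frac12S^2B$, and its metric is the uniform one on $X$.

Let $r_{R,S}(\xi)$ be the largest member of $M(R,S)$ lying below $\max\{\xi,q_R\}$ on $D$. This is an order-preserving retraction. It is nonexpansive: if $\xi\le\xi'+t$ with $t\ge0$, then $\max\{r_{R,S}(\xi)-t,q_R\}$ belongs to $M(R,S)$ and lies below $\max\{\xi',q_R\}$.

From now on $R=4k$, $S=200k^3$ and $M_k=M(R,S)$. Let $J_k$ be the inclusion, which is nonexpansive. Let $T_kf$ be the largest member of $M_k$ below $\max\{f,q_R\}$. Equivalently, $T_kf$ is the greatest convex minorant of $\min\{\max\{f,q_R\},q^S\}$. Condition (R) holds with $r=r_{R,S}$. If $M_l=M(R',S')$, then (O) holds with $M'=M(R,S')$, since $r_{R,S'}(g)=\max\{g,q_R\}$ on $M_l$. Three things remain to be checked.

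*The estimate $\delta(T_kf,f)\le1/k$.* Since $q_R\le-k$ on $kU$, we have $\operatorname{epi}f\cap kU\subset\operatorname{epi}T_kf$. Conversely, let $(x,\alpha)\in\operatorname{epi}T_kf\cap kU$ and $\alpha<\alpha'\le\alpha+1$. The point $(x,\alpha')$ is not in $\operatorname{epi}q^S$, so
$$(x,\alpha')=(1-\lambda)(z,\gamma)+\lambda(z',\gamma')$$
for some $\lambda\in[0,1)$, $(z,\gamma)\in\operatorname{epi}\max\{f,q_R\}$ and $(z',\gamma')\in\operatorname{epi}q^S$. From $\gamma\ge-R^2/2$ we get $\lambda\gamma'\le R^2$. As $\gamma'\ge S^2/2$ and $\gamma'\ge S\|z'\|/2$, it follows that $\lambda\le2R^2/S^2$ and $\lambda\|z'\|\le2R^2/S$. So the point $(z,\alpha'/(1-\lambda))$, which belongs to $\operatorname{epi}f$, is within $8R^2/S<1/k$ of $(x,\alpha')$. Now take $\alpha'$ close to $\alpha$.

*The Lipschitz bound for $T_k$.* Let $\delta(f,f')<\varepsilon\le S^{-2}$ and $g=T_kf'$. Fix $x$ and put $\alpha=\max\{f(x),q_R(x)\}$. If $\|x\|\ge S$ or $\alpha\ge S^2/2$, then $g(x)\le\alpha$. Otherwise $(x,\alpha)\in\operatorname{epi}f\cap S^2U$, so some $(x',\alpha')\in\operatorname{epi}f'$ is within $\varepsilon$ of it. Then $g(x')\le\max\{\alpha',q_R(x')\}$, whence $g(x)\le\alpha+2(S+2)\varepsilon$. Therefore $g-2(S+2)\varepsilon\le T_kf$, and symmetrically. Since $\operatorname{diam}M_k\le S^2$, the map $T_k$ is $S^4$-Lipschitz.

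*Condition* (W). By Mazur's construction of basic sequences and the Hahn-Banach theorem, there is a biorthogonal system $(x_i,y_i)_{i\ge0}$ in $X\times X^*$ with $\|x_i\|=1$ and $\|y_i\|\le3$. For $b\in B$ define the convex function
$$w_b(x)=\sup_{i\ge1}\ \langle x,y_i\rangle+\tfrac12(1+b_i)\,|\langle x,y_0\rangle|.$$
Then $|w_b(x)|\le6\|x\|\le q^S(x)$, and
$$w_b(x_i+tx_0)=1+\tfrac12(1+b_i)|t|\qquad(i\ge1,\ |t|\le1).$$

Given $\varepsilon\le1/k$, put $\lambda=\varepsilon/S^2$, $\sigma=\lambda/(S+2)$ and $\tau=\varepsilon\sigma^2$. For $g\in M_k$ let $g_\sigma(x)$ be the average of $g(x+tx_0)$ over $|t|\le\sigma$, and put
$$G=(1-\lambda)g_\sigma+\lambda w_b-\lambda.$$
On $(S+1)U$ we have $g\le g_\sigma\le g+\lambda$, and hence $G\le q^S$ and $|G-g|\le\varepsilon$. Define $s(g,b)$ to be $\max\{G,q_R\}$ on $(S+1)U$ and $q$ elsewhere. The two formulas agree where $S\le\|x\|\le S+1$, so $s(g,b)$ is convex. It belongs to $M_k$ and is within $\varepsilon$ of $g$. At the points $x_i+tx_0$ with $i\ge1$ and $|t|\le1$ we have $w_b\ge1$ and $q_R\le0$, so $s(g,b)=G$ there. Put
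$$(Lg)_i=\frac{g(x_i+\tau x_0)-2g(x_i)+g(x_i-\tau x_0)}{\lambda\tau}-1,$$
first for continuous $g$ with $g-q$ bounded, and then on $E$ by extension. The function $t\mapsto g_\sigma(x_i+tx_0)$ is convex, and its derivative is $(S+2)/\sigma$-Lipschitz on $[-1,1]$. Hence
$$0\le(Ls(g,b))_i-b_i\le\frac{\tau(S+2)}{\lambda\sigma}=\varepsilon.$$
Since $S\le200\varepsilon^{-3}$, the Lipschitz constants of $s$ and $L$ are bounded by an absolute power of $1/\varepsilon$. □

**Corollary 3.7.** *If $X$ is a separable infinite-dimensional Banach space, then $\Gamma(X)$ and $\Gamma^*(X^*)$, with the epi-distance topology, are homeomorphic to $\ell_\infty$.*

*Proof.* By Theorem 3.6 and Lemma 2.1 we may regard $\Gamma(X)$ as a relatively open subset of $B$. Let $\varphi$ be a continuous map of a finite-dimensional sphere into $\Gamma(X)$. For large $k$, the segments in $B$ joining $\varphi$ to $T_k\varphi$ stay in $\Gamma(X)$, and $T_k\varphi$ is null-homotopic in $M_k$. So all homotopy groups of $\Gamma(X)$ vanish.

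A nonseparable closed convex subset of a Banach space is homeomorphic to a Hilbert space [3]. As $B$ and $\ell_\infty$ have the same density, they are homeomorphic to the same Hilbert space. Thus $\Gamma(X)$ is a metrizable manifold modeled on that space, and it is contractible by Whitehead's theorem. Homotopy equivalent manifolds modeled on one infinite-dimensional Hilbert space are homeomorphic [7]. Beer's theorem transfers the conclusion to $\Gamma^*(X^*)$. □

We turn to the transform itself.

**Theorem 3.8.** *Let $H$ be a separable infinite-dimensional Hilbert space. There is a homeomorphism $\Phi:\Gamma(H)\to H\times\mathbf R\times B$ such that*
$$\Phi(f^*)=-\Phi(f).$$
*For each $\rho\ge0$ it is a bi-Hölder bijection of $\Gamma_\rho(H)$ onto $\rho U\times[-\rho,\rho]\times B$, with an absolute exponent. In particular, the Young-Fenchel transform on $\Gamma_0(H)$ is bi-Hölder conjugate to the antipodal map of $B$.*

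*Proof.* We first show that $K_0$ has a symmetric resolution.

*Condition* (R). Let $R=1/\varepsilon$. For a function $\xi$ on $D$ of finite norm, put $e=(\xi+q)/2$ and
$$F(z)=\max\Big\{0,\ \sup_{x\in D,\ \|x\|<2R}e(x)-q(x-z)\Big\}\qquad(0<\|z\|\le R),$$
with $F(0)=0$ and $F=\infty$ off $RU$. Then $F^{**}\in\Gamma_0(H)$, and we set $r(\xi)=u_{F^{**}}$. Biconjugation and passage to the envelope are nonexpansive for the uniform distance, so $r$ is $(1+2R)^3$-Lipschitz.

Suppose $\xi=u_f$ with $f\in\Gamma_0(H)$. By (1), $F\le f$ on $RU$. Let $\|x\|<R$ and $p=\operatorname{prox}_fx$, so that $\|p\|<R$ and $\|x-p\|<R$. The affine function $a(z)=f(p)+\langle z-p,x-p\rangle$ minorizes $f$. Hence
$$e_f(z+x-p)\ge e_a(z+x-p)=a(z)+q(x-p).$$
This gives $F\ge a$. So $F^{**}\ge a$ with equality at $p$, and $e_{F^{**}}(x)=e_f(x)$. Thus $r(u_f)$ and $u_f$ agree where $\|x\|<R$. Both are bounded in modulus by $q$, so $\|r(u_f)-u_f\|\le\varepsilon$.

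*Condition* (W). Choose orthonormal vectors $v,v',v_1,v_2,\dots$. Let $O_t$ be the rotation through the angle $t$ in the plane of $v$ and $v'$, and put $z_i(t)=O_t(v+v_i)/\sqrt2$. Let $\lambda=\varepsilon/2$. For $u\in K_0$, let $\bar u\in K_0$ be the average of $u\circ O_t$ over $|t|\le\lambda$. Then $\|\bar u-u\|\le\lambda$. For $0<\tau\le1$ put
$$\Delta_iu=u(z_i(0))-3u(z_i(\tau))+3u(z_i(2\tau))-u(z_i(3\tau)).$$
The function $u\circ z_i$ has $2$-Lipschitz derivative. So $\bar u\circ z_i$ has $(2/\lambda)$-Lipschitz second derivative, and $|\Delta_i\bar u|\le2\tau^3/\lambda$.

For $b\in B$ put $w_b(0)=0$ and
$$w_b(x)=\kappa\tau^2\|x\|^2\sum_ib_i\Big(1-16\tau^{-2}\big\|x/\|x\|-z_i(0)\big\|^2\Big)_+^2.$$
On the unit sphere the summands have uniformly separated supports. Near the sphere, the chain rule bounds the local Lipschitz constant of $\nabla w_b$ by an absolute multiple of $\kappa$, and homogeneity extends this bound to $H$. So $w_b\in K_0$ for a small absolute $\kappa\in(0,1]$. Of the four points in $\Delta_i$, only $z_i(0)$ meets the support of a summand, so $\Delta_iw_b=\kappa\tau^2b_i$. Taking $\tau=\kappa\varepsilon^3/8$, we find that the odd maps
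$$s(u,b)=(1-\lambda)\bar u+\lambda w_b,\qquad(Lu)_i=\frac{\Delta_iu}{\kappa\lambda\tau^2},$$
with $L$ extended linearly to $E$, satisfy (W).

Theorem 3.4 and Lemma 3.5 now give an odd bi-Hölder bijection $\Phi_0:K_0\to B$. Each $u\in K$ is uniquely the sum of a continuous affine function and a member $u^0$ of $K_0$. The coefficients $u(0)$ and $\nabla u(0)$ are $\frac12$-Hölder functions of $u$ on bounded subsets of $K$, because the gradients are $1$-Lipschitz. Moreover $u_f(0)=2e_f(0)$ and $\nabla u_f(0)=-2\operatorname{prox}_f0$. By Lemma 2.2,
$$\Phi(f)=\big(\operatorname{prox}_f0,\ e_f(0),\ \Phi_0(u_f^0)\big)$$
has the stated properties. □

Let $\mathscr C_0(H)$ be the space of closed convex subsets of $H$ containing the origin, with the metric $\delta$, and let $A^\circ=\{y:\langle a,y\rangle\le1\text{ for all }a\in A\}$. The next result is an infinite-dimensional, quantitative counterpart of [8, Theorem 1].

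**Theorem 3.9.** *Let $H$ be a separable infinite-dimensional Hilbert space. There is a bi-Hölder bijection $\Phi:\mathscr C_0(H)\to B$ with $\Phi(A^\circ)=-\Phi(A)$.*

*Proof.* Let $f_A$ be half the square of the gauge of $A$. Then $A\mapsto f_A$ is a bijection onto the positively $2$-homogeneous members of $\Gamma_0(H)$, and $f_A^*=f_{A^\circ}$. We check that it is bi-Hölder.

Suppose $R\ge1$, $\delta(A,A')<1/(2R^2)$ and $(x,\alpha)\in\operatorname{epi}f_A\cap RU$. With $t=(2\alpha+2/R)^{1/2}$, the point $x/t$ lies in $A\cap R^2U$, so it is within $1/(2R^2)$ of some $a'\in A'$. Then $(ta',t^2/2)\in\operatorname{epi}f_{A'}$ is within $1/R$ of $(x,\alpha)$. Conversely, suppose $\delta(f_A,f_{A'})<\varepsilon<1$ and $a\in A\cap\varepsilon^{-1/2}U$. Some $(x,\alpha)\in\operatorname{epi}f_{A'}$ is within $\varepsilon$ of $(a,\frac12)$, and then $x/(1+\varepsilon)\in A'$ is within $2\varepsilon^{1/2}$ of $a$.

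By Lemma 2.2, it now suffices to give a symmetric resolution of the set $K_{\rm h}$ of positively $2$-homogeneous members of $K_0$. The map $s$ of the last proof preserves homogeneity, so (W) holds.

For (R), let $\xi$ be a function on $D$ of finite norm. For unit vectors $x\in D$, let $\tilde\xi(x)$ be $\xi(x)$ truncated at $\pm\frac12$, and put $e(x)=\frac14+\frac12(1-2\varepsilon)\tilde\xi(x)$. Thus $\varepsilon\le2e(x)\le1-\varepsilon$. With $x$ ranging over these unit vectors, define
$$F_\xi(z)=\sup_{x,\ t\ge0}\ t^2e(x)-q(tx-z)=\sup_x\frac{\langle x,z\rangle_+^2}{2-4e(x)}-q(z),$$
and let $r(\xi)=u_{F_\xi^{**}}\in K_{\rm h}$. We have $F_\xi\ge\varepsilon q$ and $|F_\xi-F_{\xi'}|\le8\varepsilon^{-2}\|\xi-\xi'\|\,q$. Hence $F_\xi\le(1+\eta)F_{\xi'}$ with $\eta=8\varepsilon^{-3}\|\xi-\xi'\|$. This inequality passes to the biconjugates and then to their envelopes, which are at most $q$. So $r$ is $8\varepsilon^{-3}$-Lipschitz. For $u\in K_{\rm h}$, formula (1) gives $r(u)=(1-2\varepsilon)u$, which is within $\varepsilon$ of $u$. □

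Corollary 3.7 suggests replacing $H\times\mathbf R\times B$ in Theorem 3.8 by $\ell_\infty$. We close by showing that this is impossible, even with arbitrary moduli of continuity.

We use a theorem of Kalton [9, §4]. Two $r$-element subsets $\{m_i\}$ and $\{n_i\}$ of $\mathbf N$, listed increasingly, *interlace* if $m_1\le n_1\le m_2\le\dots\le m_r\le n_r$. Suppose that a bounded map from the $r$-element sets into a reflexive space sends interlacing sets to points at distance at most $\omega$. Then for each $\varepsilon>0$ there is an infinite $I\subset\mathbf N$ such that the images of the $r$-element subsets of $I$ have diameter at most $2\omega+\varepsilon$.

**Proposition 3.10.** *Let $H$ be as above. There is no map $\Theta:\ell_\infty\to\Gamma(H)$, uniformly continuous on bounded sets and satisfying $\Theta(-x)=\Theta(x)^*$, such that a subset of $\ell_\infty$ is bounded exactly when its image lies in some $\Gamma_\rho(H)$.*

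*Proof.* Given such a map, choose $R$ so large that $f=\Theta(Rx)\notin\Gamma_1(H)$ whenever $\|x\|=1$. Then $\varphi(x)=(\operatorname{prox}_f0,e_f(0))$ is a bounded odd map from the unit sphere into $H\times\mathbf R$, with $\|\varphi\|>1$ everywhere. By Theorem 3.8 it is uniformly continuous, say with modulus $\omega$.

For a positive integer $m$, put $r=2m^2$ and
$$a(i)=\big(1-|i-m^2|/m^2\big)_+\cos(\pi i/m)\qquad(i\in\mathbf Z).$$
Then $|a(i+1)-a(i)|\le5/m$ and $|a(i+m)+a(i)|\le5/m$. For an $r$-element set $\sigma$, define a unit vector by $x_\sigma(j)=a(\#\{n\in\sigma:n<j\})$. Interlacing sets give vectors within $5/m$ of each other.

Apply Kalton's theorem to $\sigma\mapsto\varphi(x_\sigma)$ with $\varepsilon=1$. Among $r+m$ elements of $I$, let $\sigma$ consist of the first $r$ and $\tau$ of the last $r$. Then $\|x_\sigma+x_\tau\|\le5/m$, and so
$$2<2\|\varphi(x_\sigma)\|\le\|\varphi(x_\sigma)-\varphi(x_\tau)\|+\|\varphi(x_\tau)-\varphi(-x_\sigma)\|\le3\omega(5/m)+1.$$
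This fails for large $m$. □
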